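# Minimizing Used Capacity at Confidence on Nonempty Machines: An Efficient Approximation Scheme under Exact Gaussian Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud scheduler must place a batch of containers with random resource usage on machines that already carry load. Yan et al. (KDD 2022) proposed to minimize the *Used Capacity at Confidence* (UCaC), the sum of the machines' usage quantiles. We determine how well this can be done for independent Gaussian usage of one resource, a common confidence level of at least 1/2, and any number of services. First, we give a deterministic algorithm that runs in time $f(\varepsilon)$ times a fixed polynomial, satisfies every chance constraint exactly, and comes within a factor $1+\varepsilon$ of the best UCaC on $N$ given machines. It may use $\lceil\varepsilon N\rceil$ spare empty machines. The guarantee holds even for the safety margin, which is UCaC minus the fixed total mean. Second, unless P = NP, there is no fully polynomial scheme. Third, if the containers share one common risk factor, there is no approximation scheme at all unless P = NP.

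## 1 Introduction

Cloud platforms overcommit their machines. Containers seldom peak together, so a machine needs to reserve only their total mean plus a safety margin proportional to the standard deviation of their total usage. Choosing which containers share a machine is the *Stochastic Bin Packing Problem* (SBPP).

Yan et al. [1] observed that counting machines is a poor objective in daily operation. A new batch usually meets machines that are already in use, and very different placements then have the same count. They introduced UCaC as the objective and proposed two heuristics and a cutting stock solver. None of these has a guarantee on the UCaC it reaches. Even for counting machines on an empty cluster, the best published ratio we know under exact Gaussian constraints is 2 [2, 3].

There are two obstacles. A container has a mean and a variance, and which of two containers is larger depends on the machine that receives it. Classical rounding by size therefore fails, and the similar-looking two-dimensional vector packing problem has no asymptotic approximation scheme unless P = NP [11, 12]. In addition, the margins of different machines may differ by arbitrarily large factors, so a few misplaced containers can dominate the cost.

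We overcome both obstacles for independent Gaussian containers with a common confidence level. Our contributions are the following.

- **An approximation scheme for UCaC (Theorem 1).** From any initial layout of $N$ machines, we get within $1+\varepsilon$ of the optimal safety margin, and hence of the optimal UCaC, using at most $\lceil\varepsilon N\rceil$ spare machines. The cost has no additive term, and neither capacity nor confidence is relaxed. The exponent of the running time does not depend on $\varepsilon$ or on the number of services.

- **Rounding without an order by size (Lemma 1 and Proposition 1).** From the input alone, we divide the containers into blocks of constant size. In a nearly optimal solution, each machine names individual containers from only one block, and takes the rest from a few classes of interchangeable containers.

- **Limits (Theorem 2).** Unless P = NP, the dependence on $1/\varepsilon$ cannot be polynomial, and independence cannot be weakened to allow one common risk factor.

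The results are theoretical: the factor $f(\varepsilon)$ is far too large for direct use.

## 2 Preliminaries

### 2.1 Containers and Chance Constraints

Machines have capacity $V$. Container usages are independent Gaussians with nonnegative means $\mu_j$ and variances $b_j$. A set $S$ of containers stays within capacity with probability at least $\alpha\ge 1/2$ exactly when
$$\mu(S)+D\sqrt{b(S)}\le V,$$
where $D=\Phi^{-1}(\alpha)$, and $\mu(S)$ and $b(S)$ are sums over $S$. We use only the form of this inequality, so the results also cover the Hoeffding and distributionally robust constraints of [2].

Rescale so that $V=D=1$, and assume that the rescaled data are rational. Write
$$\sigma(S)=\sqrt{b(S)},\qquad \sigma_j=\sqrt{b_j},\qquad U(S)=\mu(S)+\sigma(S).$$
A set $S$ *fits* if $U(S)\le1$. Subsets of a fitting set also fit.

### 2.2 SBPP on Nonempty Machines

The load already on a nonempty machine is summarized by its total mean and variance. We call this pair a *resident*. Residents and new containers are both *items*. We assume that each item fits by itself. We ignore containers with $\mu_j=b_j=0$, which can go anywhere. Items are listed individually, and $|I|$ is the length of the input.

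A *placement* $P$ is a partition of all items into fitting sets, each containing at most one resident. A set with a resident runs on that resident's machine, and a set without one runs on an empty machine. Thus no running container moves. The number of machines used is $|P|$.

## 3 Modeling Container Sizes

An item has no single size, but it has one on each machine. For $t>0$ define
$$u_t(j)=\mu_j+\frac{b_j}{2t}.$$
Let $u_0(j)=\mu_j$ if $b_j=0$, and $u_0(j)=\infty$ otherwise.

**Observation 1.** *For every set $S$ and every $t\ge0$,*
$$U(S)\le \frac t2+\sum_{j\in S}u_t(j),$$
*with equality exactly when $t=\sigma(S)$.*

For $t>0$ the two sides differ by $(t-\sigma(S))^2/(2t)$. The case $t=0$ is immediate.

For each $t\ge0$, order the items lexicographically by $(b_j+2t\mu_j,\ \mu_j,\ j)$. The size $u_t$ is nondecreasing along this order. For $n$ items, the order changes at $O(n^2)$ rational values of $t$.

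List the orders as $\prec_1,\dots,\prec_m$ by increasing $t$. If there is only one, list it twice, so that $m\ge2$. We call the indices *positions*. The position $\tau(S)$ of a set $S$ is the index of the order at $t=\sigma(S)$.

**Observation 2.** *Along $\prec_1,\dots,\prec_m$, each pair of items changes its relative order at most once.*

This holds because $b_j+2t\mu_j$ is linear in $t$. We use it in two ways. If $\prec_1$ and $\prec_a$ agree on a pair, its order is constant on the positions $[1,a]$. If they disagree, its order is constant on $[a,m]$.

## 4 Problem Formulation

### 4.1 UCaC and the Safety Margin

**Definition 1** (after [1])**.** The *UCaC* of a placement $P$ is $\sum_{S\in P}U(S)$. Its *margin* is $F(P)=\sum_{S\in P}\sigma(S)$.

UCaC equals the margin plus the total mean, which does not depend on $P$. A factor $1+\varepsilon$ for the margin therefore gives the same factor for UCaC. It is the stronger guarantee, since the margin can be an arbitrarily small part of UCaC. The final formulation in [1] minimizes the margin on $N$ machines, empty or not.

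### 4.2 Approximability

**Theorem 1 (Approximation Scheme).** *There is a deterministic algorithm that takes an instance as in Section 2, an integer $N$ and $\varepsilon\in(0,1]$, and runs in time $f(\varepsilon)\,|I|^{O(1)}$. If some placement uses at most $N$ machines, the algorithm returns a placement $P$ with*
$$|P|\le N+\lceil\varepsilon N\rceil\qquad\text{and}\qquad F(P)\le(1+\varepsilon)\min_{|P^*|\le N}F(P^*).$$

When empty machines are plentiful, take $N$ to be the number of items. Theorem 1 is then an efficient polynomial-time approximation scheme in the usual sense. When $N$ is binding, at least one spare machine must be allowed unless P = NP, because deciding feasibility includes ordinary bin packing. Trying all $N$ also approximates the whole trade-off between UCaC and the number of machines.

**Theorem 2 (Limits of Approximation).** *Assume P ≠ NP. The following hold already for $n$ containers and an unlimited supply of empty machines.*

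*(a) For no fixed $\theta>0$ can UCaC be approximated in polynomial time within an additive error $n^{1-\theta}$. In particular, there is no fully polynomial approximation scheme.*

*(b) Suppose the containers share one Gaussian factor with coefficients $g_j\ge0$, so that $\sigma(S)=\sqrt{b(S)+g(S)^2}$. Then neither UCaC nor the margin has a polynomial-time approximation scheme.*

Theorem 1 is proved in Section 5, and Theorem 2 in Appendix A.

## 5 Methodology

Sections 5.1 and 5.2 solve a core problem in which each item has one of $c$ *colors* and each machine holds at most $k$ items. Residents play no special role there. Sections 5.3 and 5.4 reduce the general problem to this one, and Section 5.5 combines the steps.

### 5.1 Splitting the Items

We split the items into two halves so that every machine, whatever its position, can round one of them.

**Definition 2.** Let a set of items be partitioned into monochromatic *cells*, and let $J$ be a set of positions. A sequence of items of one color is a *chain for $J$* if the following holds: whenever $j$ comes before $j'$ in the sequence, every item in the cell of $j$ precedes $j'$ in every order $\prec_\tau$ with $\tau\in J$.

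A single item is a chain. A chain remains a chain when items are deleted from it or the cells are refined.

**Lemma 1 (Balanced Split).** *Let $r\ge2$ be an integer, and let $X$ be a set of $x\ge r^3$ items. In polynomial time one can find*

- *a position $a<m$,*
- *a partition $X=X^-\cup X^+$ with $|X^+|=\lfloor x/2\rfloor$,*
- *a partition of $X$ into at most $cr^9$ cells, and*
- *a partition of $X$ into at most $10cx/r$ chains,*

*such that each chain either lies in $X^+$ and is a chain for $[1,a]$, or lies in $X^-$ and is a chain for $[a+1,m]$.*

*Proof.* For each position $a$, cut $X$ along $\prec_a$ into $r^3$ consecutive *$a$-bands* of at most $2x/r^3$ items each.

*Decomposition at one position.* Fix $a$. Let the cell of an item be determined by its color, its $1$-band and its $a$-band.

Suppose more than $4x/r$ items of one color remain. We can greedily choose $r^2$ of them in distinct $1$-bands and distinct $a$-bands, since each choice excludes at most $4x/r^3$ items. By the Erdős–Szekeres theorem [14], any sequence of $(r-1)^2+1$ distinct numbers has a monotone subsequence of length $r$. So on some $r$ of the chosen items, $\prec_1$ and $\prec_a$ either agree or are opposite. List these $r$ items in the order $\prec_a$, remove them, and repeat.

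When this stops, make each remaining item a sequence by itself and count it as agreeing. There are at most $x/r+4cx/r\le5cx/r$ sequences.

If $j$ and $j'$ are distinct members of a sequence, their bands differ in both orders. Hence every item in the cell of $j$ compares with $j'$ as $j$ does, in both $\prec_1$ and $\prec_a$. By Observation 2, an agreeing sequence is a chain for $[1,a]$, and an opposite one is a chain for $[a,m]$. When $a=m$, every sequence is a chain for $\{m\}$.

*Balancing.* For $a<m$, let $A_a$ be the union of the agreeing sequences at $a$, and put $A_m=\emptyset$. Then $A_a$ is covered by chains for $[1,a]$, and $X\setminus A_a$ by chains for $[a,m]$.

Since $A_1=X$, some $a<m$ has $|A_a|\ge x/2>|A_{a+1}|$. Choose $X^+$ of size $\lfloor x/2\rfloor$ with
$$A_a\cap A_{a+1}\subseteq X^+\subseteq A_a.$$
Define the final cells by color, $1$-band, $a$-band and $(a+1)$-band. Take the following chains:

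- the agreeing sequences at $a$, restricted to $X^+$;
- the opposite sequences at $a$, which cover $X\setminus A_a$;
- the sequences at $a+1$, restricted to $A_a\setminus X^+$.

The set $A_a\setminus X^+$ is disjoint from $A_{a+1}$, so the last sequences are chains for $[a+1,m]$. In total there are at most $10cx/r$ chains. ∎

### 5.2 Cutting Stock over Blocks and Cells

The *pattern* of a set is the multiset of its colors. There are $\Pi\le(c+1)^k$ patterns of sets with $1$ to $k$ items. Suppose each such pattern $\pi$ has an integer quota $n_\pi\ge0$. A family of disjoint fitting sets with these patterns is *admissible* if it has at most $n_\pi$ sets of each pattern $\pi$.

**Proposition 1.** *Given $n$ colored items, quotas and $\gamma>0$, one can find in time $f(c,k,\gamma)\,|I|^{O(1)}$ an admissible family whose number of sets is within $\gamma n$ of the maximum.*

*Proof.* **Constants.** Choose an integer $i_0\ge\max(31,40c/\gamma)$ such that
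$$2^{\lambda}\cdot 2c\sum_{i>2\lambda}i^{18}2^{-i}\le\frac\gamma8\qquad\text{for all integers }\lambda\ge i_0. \tag{1}$$
Let $\Lambda$ consist of the first $\lceil4/\gamma\rceil$ numbers in $i_0,2i_0,4i_0,\dots$, and let $h=\lceil\log_2n\rceil$. We may assume that
$$h>2\lambda\quad\text{and}\quad 2^\lambda\Pi\le\gamma n/8\qquad\text{for all }\lambda\in\Lambda. \tag{2}$$
Otherwise $n$ is bounded in terms of $c,k,\gamma$, and exhaustive search finds an optimal family.

**The tree.** The root holds all items and has height $h$. Split each node of height $i>i_0$ by Lemma 1 with $r=i^2$. Its children $X^-$ and $X^+$ have height $i-1$. A node of height $i$ has between $2^{i-1}$ and $2^i$ items, and $2^{i-1}\ge i^6$ for $i\ge31$, so the lemma applies.

Every set $S$ has a *route* down from the root. At a node split at position $a$, the route goes to $X^-$ if $\tau(S)\le a$, and to $X^+$ otherwise. An item $j\in S$ *exits* at a node of the route if it belongs to that node but not to the next one. Each item exits at most once. If $j$ exits at a node, then its chain at that node is a chain for $\{\tau(S)\}$, by Lemma 1.

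The algorithm carries out the remaining steps for each $\lambda\in\Lambda$ and keeps the best result. Nodes of height $\lambda$ are *blocks*, and nodes of height above $2\lambda$ are *high*. From now on, "cell" means a cell of a high node. Cells of different nodes count as distinct.

**Templates and plans.** A *template* of a block is a list of $1$ to $k$ slots. A *fixed slot* is one item of the block. A *cell slot* is a cell of a high ancestor of the block. Each slot is thus a monochromatic set $Q$ of items, and a template has a pattern. The template is *safe* if, for some $t\ge0$,
$$\frac t2+\sum_{\text{slots }Q}\ \max_{j\in Q}u_t(j)\le1. \tag{3}$$
By Observation 1, any choice of distinct items from the slots of a safe template fits.

Safety can be tested in polynomial time. The value $t=0$ is checked directly. Between consecutive changes of order the maximizers are fixed, and (3) is a quadratic inequality in $t$.

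A *plan* for a block consists of

- a collection of safe templates, each with at least one fixed slot, in which no item occupies two fixed slots; and
- for some of the block's other items, a *pledge* of the item to one cell that contains it.

A plan has at most $2^\lambda$ templates and at most $2^\lambda$ pledges. A safe template with no fixed slot is *free*.

A block has at most $2^\lambda+ch^{19}$ possible slots, and each item lies in at most $h$ cells. So a block has at most $h^{C}$ plans and free templates, for some $C=C(c,k,\gamma)$. Since $h=\lceil\log_2 n\rceil$, this is at most $f(c,k,\gamma)\,n$.

**The linear program.** Give a nonnegative variable to each plan and each free template. Maximize the total number of templates, subject to the following constraints.

1. For each block, its plan variables sum to 1.
2. For each cell, the number of slots of that cell is at most the number of pledges to it.
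3. For each pattern $\pi$, the number of templates with pattern $\pi$ is at most $n_\pi$.

All counts are weighted by the variables. Let $R$ be the number of constraints of the last two kinds. There are at most $n/2^{i-1}$ nodes of height $i$, each with at most $ci^{18}$ cells. By (1) and (2),
$$2^\lambda R\le\gamma n/4. \tag{4}$$

**The program has a good solution.** Let $\mathcal S$ be a largest admissible family. The intervals $(\lambda,2\lambda]$ for $\lambda\in\Lambda$ are disjoint. So for some $\lambda$, at most $\gamma n/4$ items of $\mathcal S$ exit at heights in $(\lambda,2\lambda]$. Fix this $\lambda$ and mark those items.

For each chain of each high node, let $j_1,\dots,j_p$ be its items that exit at that node, in chain order. If $p\ge1$, mark $j_1$. For $e=2,\dots,p$, replace $j_e$ in its set by a slot for the cell of $j_{e-1}$ at that node, and pledge $j_{e-1}$ to that cell.

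Discard every set of $\mathcal S$ that contains a marked item. The number discarded is at most
$$\frac{\gamma n}4+\sum_{i>i_0}\frac{10cn}{i^2}\le\frac{\gamma n}{4}+\frac{10cn}{i_0}\le\frac{\gamma n}2.$$

Consider a surviving set $S$. Its unreplaced items do not exit above height $\lambda$, so they all lie in the block on its route. Make them fixed slots. This turns $S$ into a template of that block with the same pattern.

Every item of a cell slot precedes the replaced item in $\prec_{\tau(S)}$. By the equality case of Observation 1, (3) therefore holds at $t=\sigma(S)$. Each item is fixed or pledged at most once, and each cell slot has its own pledge. We obtain an integral solution of value at least $|\mathcal S|-\gamma n/2$.

**Rounding.** Compute an optimal vertex of the program. Its number of positive variables is at most the number of blocks plus $R$, and every block has a positive variable. Hence the blocks with several positive variables and the free templates with positive value together number at most $R$.

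Discard the plans of those blocks, and round the free variables down. This loses at most $2^\lambda R$ templates and at most $2^\lambda R$ pledges. The total excess of slots over pledges is now at most $2^\lambda R$, and deleting at most that many further templates removes it.

Fill the cell slots with distinct pledged items. The resulting family is admissible. By (4), its size is at least $|\mathcal S|-\gamma n/2-2\cdot2^\lambda R\ge|\mathcal S|-\gamma n$. ∎

### 5.3 Bundling Small Containers

We next bound the number of items per machine. Fix an integer $q\ge1$ and put $\delta=1/(4q^2)$. Let $B$ be the total variance of all items. Put $\beta=\min(1,B)$, or $\beta=1$ if $B=0$, and define
$$z_j=\mu_j+b_j/\beta.$$
Scaling by $\beta$ is what avoids an additive error in the margin. A fitting set has $z(S)\le2$. Conversely, a set with $z(S)\le3/4$ fits, since $\sqrt b\le b+1/4$.

Call a new container *small* if $z_j<\delta$. Sort the small containers by nonincreasing ratio $b_j/\mu_j$, which is $\infty$ if $\mu_j=0$. Cut this list greedily into *bundles* of $z$-value in $[\delta,2\delta)$, allowing the last bundle to be smaller. Treat each bundle as one container. In a placement of the bundled instance, each machine holds at most
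$$k=2/\delta+2$$
items, counting a resident and the last bundle.

**Lemma 2.** *For every placement $P$, the bundled instance has a placement with at most $|P|+\lceil(|P|-1)/q\rceil$ machines and margin at most $(1+3/\sqrt q)F(P)$.*

*Proof.* Keep all other items where $P$ puts them, and allow the small containers to be divided among the $|P|$ machines. A fraction of a container carries the same fraction of its mean and variance. By compactness, some fitting assignment of this kind has minimum margin, which is at most $F(P)$. Number its machines so that their standard deviations satisfy $t_1\ge t_2\ge\cdots$.

*The assignment is sorted.* Suppose $i<i'$, machine $i$ holds part of a small container $j$, and machine $i'$ holds part of a small container $j'$ of strictly larger ratio. Then $t_i\ge t_{i'}>0$.

Exchange small positive pieces $y$ of $j$ and $y'$ of $j'$, chosen so that $u_{t_i}(y)=u_{t_i}(y')$. The ratios give $b(y')>b(y)$, and so
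$$u_{t_{i'}}(y)-u_{t_{i'}}(y')=\Big(\frac1{2t_{i'}}-\frac1{2t_i}\Big)\big(b(y)-b(y')\big)\le0.$$
By Observation 1, $U$ does not increase on either machine. It strictly decreases on machine $i$, whose variance has changed. The total mean is unchanged, so the margin decreases, which is a contradiction.

Containers of equal ratio are proportional, so they can be redistributed without changing any machine's totals. Lay the sorted small containers along a line, with lengths $z_j$. We may then assume that machines $1,2,\dots$ receive consecutive, possibly empty, intervals of this line.

*Removing cut bundles.* Remove every bundle that does not lie within one interval. Each removed bundle has a boundary between machines in its interior. Hence there are at most $|P|-1$ of them, the $e$-th overlaps only machines of index at least $e$, and each machine overlaps at most two.

Put the removed bundles, in order, on new machines numbered $p=0,1,\dots$, with $q$ bundles per machine. These sets fit, because $2q\delta\le1/2$.

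If $B=0$, all margins vanish and we are done. Otherwise $F(P)\ge\sqrt B\ge\sqrt\beta$. So new machine $0$ has margin at most $\sqrt{2q\delta\beta}\le F(P)/\sqrt{2q}$.

For $p\ge1$, let $T_p$ be the sum of $t_i$ over the old machines that overlap the bundles of new machine $p$. The variance of new machine $p$ is at most the sum of their $t_i^2$, and hence at most $t_{pq+1}T_p$. Moreover,
$$\sum_{p\ge1}T_p\le2F(P),\qquad \sum_{p\ge1}t_{pq+1}\le F(P)/q.$$
By Cauchy–Schwarz, these machines have total margin at most $\sqrt{2/q}\,F(P)$. Finally, $1/\sqrt2+\sqrt2<3$. ∎

### 5.4 Separating Scales of Variance

Proposition 1 treats all lost items alike, but their costs differ. We therefore divide the items into groups of comparable cost. To *isolate* an item is to give it a machine of its own. An isolated resident simply receives no new container.

Consider the bundled instance, with $n$ items. Let $1/\eta\ge2$ be an integer. Choose rationals $s_j\in[\sigma_j,(1+\eta)\sigma_j]$. Let $\bar s$ be their average, or $\bar s=1$ if all are zero. Define weights
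$$w_j=s_j+\bar s,\qquad W=\sum_jw_j.$$
The first term of $w_j$ pays for the margin of an isolated item, and the second for its machine.

Every placement $P$ has $n\le k|P|$ and $\sum_j\sigma_j\le kF(P)$. Therefore
$$W/\bar s\le2k|P|,\qquad\text{and}\qquad W\le4kF(P)\ \text{ if }B>0. \tag{5}$$

**Groups.** The *level* of item $j$ is $\lfloor\log_{1/\eta}(w_j/\bar s)\rfloor$. Some residue class of levels modulo $1/\eta$ has weight at most $\eta W$. Isolate its items. The other levels form maximal runs of consecutive integers, and the items of each run form a *group*. Weights within a group differ by a factor of at most $\Gamma=\eta^{-1/\eta}$. Weights in different groups differ by a factor of at least $1/\eta$.

**Colors.** Let $w_G$ be the least weight in group $G$. For $j\in G$, round $s_j$ up to a multiple $\hat s_j$ of $\eta w_G$. The color of $j$ records $\hat s_j$ and whether $j$ is a resident. A group has at most $c=2(\Gamma/\eta+1)$ colors, and weights of the same color differ by a factor of at most 2.

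We have $\sigma_j\le\hat s_j\le\sigma_j+2\eta w_j$. So if $S,S'\subseteq G$ have the same pattern, the triangle inequality gives
$$\sigma(S')\le\Big(\sum_{j\in S}\hat s_j^2\Big)^{1/2}\le\sigma(S)+2\eta\,w(S). \tag{6}$$

**Candidates.** Put $\gamma=\eta/\Gamma$. For each group $G$, enumerate all quota vectors whose entries are multiples of $\lceil\gamma|G|/\Pi\rceil$ in $[0,|G|]$. Patterns with two or more residents always get quota zero. There are at most $(\Pi/\gamma+1)^\Pi$ such vectors.

For each vector, apply Proposition 1 to $G$ and isolate the uncovered items. The resulting placements of $G$ are its *candidates*.

**Lemma 3.** *For every placement $P$ of the bundled instance, some choice of one candidate per group, together with the items isolated at the start, gives a placement $P'$ with*
$$|P'|\le(1+10k^2\eta)|P|,\qquad F(P')\le(1+28k^2\eta)F(P).$$

*Proof.* Delete from $P$ the items isolated at the start. On each machine, then keep only the items of the heaviest group present. An item removed in this second step weighs at most $\eta$ times an item kept on its machine. So the second step removes weight at most $k\eta W$.

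What remains is a family $\mathcal S_G$ for each group, with $\sum_G|\mathcal S_G|\le|P|$.

Round the pattern counts of $\mathcal S_G$ down to an enumerated quota vector. This loses at most $\gamma|G|$ sets, and Proposition 1 loses at most $\gamma|G|$ more. The sets it returns can therefore be matched to distinct sets of $\mathcal S_G$ with the same patterns, leaving at most $2\gamma|G|$ sets of $\mathcal S_G$ unmatched. Over all groups, the returned sets number at most $|P|$. By (6), their margin is at most $F(P)+2\eta W$.

For each color, the number of uncovered items equals the number outside the sets of $\mathcal S_G$ plus the number in its unmatched sets. The first part accounts for at most twice the weight removed from $G$. Summed over colors, the second accounts for weight at most
$$2k\gamma|G|\cdot\Gamma w_G\le2k\eta\,w(G).$$
All isolated items together thus weigh at most $\eta W+2k\eta W+2k\eta W\le5k\eta W$.

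They use at most $5k\eta W/\bar s$ machines and have margin at most $5k\eta W$. Both claims now follow from (5). If $B=0$, the claim on the margin is trivial. ∎

### 5.5 The Complete Algorithm

> **Algorithm 1: Approximation Scheme for SBPP**
>
> **Input:** residents, new containers, $N$ and $\varepsilon$.
>
> 1. Bundle the small containers with $q=\lceil(15/\varepsilon)^2\rceil$. This fixes $k=8q^2+2$.
> 2. Form groups and colors with $1/\eta=\lceil140k^2/\varepsilon\rceil$.
> 3. Compute the candidates of every group.
> 4. Choose one candidate per group to minimize the margin, using at most $N+\lceil\varepsilon N\rceil$ machines in total.
>
> **Output:** this placement, with each bundle replaced by its containers.

Step 4 is a dynamic program over the groups and the number of machines used. In it, each $\sigma(S)$ is replaced by a rational in $[\sigma(S),(1+\eta)\sigma(S)]$.

*Proof of Theorem 1.* Every output set fits and has at most one resident. The parameters $c,k,\gamma$ depend only on $\varepsilon$, so the running time is $f(\varepsilon)|I|^{O(1)}$.

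Let $|P^*|\le N$. Lemma 2 gives a bundled placement with margin at most $(1+\varepsilon/5)F(P^*)$. Its number of machines $N_1$ satisfies $N_1<N+N/q+1$ and $N_1\le2N$.

Lemma 3 then gives a choice of candidates with margin at most $(1+\varepsilon/5)^2F(P^*)$. Its number of machines is at most
$$N_1+20k^2\eta N<N+1+\frac{\varepsilon N}{225}+\frac{\varepsilon N}{7}<N+\varepsilon N+1.$$
Being an integer, that number is at most $N+\lceil\varepsilon N\rceil$. So this choice is available in Step 4, which loses at most a further factor $1+\eta$. The output has margin at most
$$(1+\varepsilon/5)^3F(P^*)\le(1+\varepsilon)F(P^*).\qquad∎$$

## 6 Related Work

**Stochastic bin packing.** Kleinberg, Rabani and Tardos [5] and Goel and Indyk [6] gave early approximation algorithms under overflow constraints. Li and Yuan [7] treat general distributions by relaxing both the capacity and the overflow probability.

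For exact Gaussian constraints on empty machines, Wang, Meng and Zhang [4] gave a constant ratio for the number of machines. Breitgand and Epstein [3] and Cohen et al. [2] reach ratio 2 offline, with better bounds for small containers. Martinovic and Selch [8] study bounds and exact models.

UCaC and the formulation on nonempty machines are due to Yan et al. [1]. They show that a UCaC minimizer on an empty cluster uses at most $8/3$ times the least number of machines. We know of no earlier approximation scheme for UCaC or for the margin.

**Rounding in bin packing.** Replacing an item by a smaller predecessor is the linear grouping idea of Fernandez de la Vega and Lueker [9]. Caprara, Kellerer and Pferschy [13] extend it to vectors covered by a constant number of chains. Our instances need not have such a cover. We also use vertex rounding as in [10, 19] and the shifting technique of [18].

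The linearization in Observation 1 is standard in mean-risk optimization; see [17]. Sorting divisible containers by variance-to-mean ratio, as in Lemma 2, follows [3]. The reduction for Theorem 2(b) adapts the idea of Woeginger's reduction for vector packing [11], whose proof was repaired by Ray [12].

**Monotone decompositions.** Lemma 1 was inspired by Alberti, Csörnyei and Preiss [15], who cover planar sets by monotone curves to construct tangent fields. Its first step is close to the block-monotone partitions of Suk and Zeng [16]. The new steps are to balance this decomposition along a family of orders and to apply it recursively, so that individual choices are confined to blocks of constant size.

## 7 Conclusions

For independent Gaussian containers with a common confidence level, UCaC on nonempty machines has an efficient approximation scheme under exact chance constraints, given $\lceil\varepsilon N\rceil$ spare machines. The key fact is that each machine ranks containers by a linear size, and any two containers change rank at most once as the machine's variance grows. Unless P = NP, the scheme cannot be made fully polynomial or extended to a common risk factor. Finding a scheme with a moderate dependence on $\varepsilon$ remains open.

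## A Proof of Theorem 2

In both reductions we may assume that the source instance is large.

*Proof of (a).* We may take $\theta<1$. By the NP-completeness of 3-Partition [20], after shifting and scaling, the following problem is NP-hard. Given rationals $d_1,\dots,d_{3p}\in[-\frac12,\frac12]$ with sum zero, can they be partitioned into triples of sum zero? Since the total is zero, it is equivalent to ask for triples of sum at most zero.

Take $M=p^{\lceil2/\theta\rceil}$ copies of the instance. Put $n=3pM$, $\xi=n^{-3}$ and $t_i=\frac12-i\xi$ for $i=1,\dots,M$. Number $j$ of copy $i$ becomes a container with
$$\mu=\frac{1-t_i}{3},\qquad b=\frac{t_i^2}{3}+\frac{\xi^2d_j}{9}.$$
Every container is within $O(n^{-2})$ of $(\frac16,\frac1{12})$. So any two containers fit together, and no four do.

For a triple $S$ with copies $i_1,i_2,i_3$ and numbers $j_1,j_2,j_3$,
$$b(S)-(1-\mu(S))^2=\frac{\xi^2}{9}\Big[(i_1-i_2)^2+(i_1-i_3)^2+(i_2-i_3)^2+d_{j_1}+d_{j_2}+d_{j_3}\Big].$$
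If the copies are not all equal, the bracket is at least $2-\frac32>0$. Thus a triple fits exactly when it lies in one copy and its numbers have sum at most zero.

On a machine with $a$ containers, the UCaC per container is $\frac16+(12a)^{-1/2}+O(n^{-2})$. This is $\frac13+O(n^{-2})$ for $a=3$, and more than $\frac13+\frac1{30}$ for $a\le2$.

A yes-instance therefore has optimal UCaC at most $n/3$. In a no-instance, every copy has a container outside the triples, so the optimum is at least $n/3+M/30-o(1)$. Since $n^{1-\theta}\le3pM^{1-\theta}\le3M/p$, an additive error of $n^{1-\theta}$ separates the two cases.

Finally, the optimum is at most $n$. A fully polynomial scheme run with $\varepsilon=1/n$ would thus have additive error at most 1. ∎

*Proof of (b).* Petrank [21] proved that there are constants $\Delta$ and $\varepsilon_0>0$ for which the following problem is NP-hard. Given a three-dimensional matching instance with $3p$ elements, each in at most $\Delta$ triples, distinguish the case of $p$ disjoint triples from the case where at most $(1-\varepsilon_0)p$ triples are disjoint.

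Number the elements $1,\dots,3p$. Create a container with $d=5^e$ for each element $e$, and one with $d=-\sum_{e\in T}5^e$ for each triple $T$. There are $n\le(3+\Delta)p$ containers.

For a set $S$ of four containers, $d(S)$ is a combination of powers of 5 with coefficients of absolute value at most 4. It vanishes only if every coefficient does. Hence $d(S)=0$ exactly when $S$ consists of a triple and its three elements.

Put $\xi=1/(100n\max_j|d_j|)$ and
$$\mu_j=\frac18,\qquad b_j=\frac3{64}-\frac{\xi d_j}2,\qquad g_j=\frac1{16}+\xi d_j.$$
All these numbers are positive. A set of $a\le5$ containers has margin $\sqrt{a(12+a)}/16+O(1/n)$. So any three containers fit, and no five do. For four containers,
$$b(S)+g(S)^2=\frac14+\xi^2d(S)^2,$$
so they fit exactly when $d(S)=0$.

Up to $O(1/n)$, the margin per container is $2/16$ on a machine with four containers, $\sqrt5/16$ on a machine with three, and larger otherwise. If the largest matching has $\nu$ triples, the optimal margin is therefore
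$$\frac{\sqrt5\,n-4(\sqrt5-2)\,\nu}{16}+O(1).$$
The two cases differ by $\Omega(p)$, in the margin and in UCaC alike. Both optima are at most $n=O(p)$, so an approximation scheme for either objective would separate them. ∎
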